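# ALTERNATIVE DUAL FRAMES FOR PCM QUANTIZATION WITHOUT THE WHITE NOISE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much an alternative dual frame can improve linear reconstruction from PCM quantized unit-norm frame coefficients. The signal is uniformly distributed on a fixed bounded open set $\Omega\subset\mathbb R^d$, $d\ge2$. The quantizer does not overload, its stepsize $\delta$ is small, and the frame size $N$ is large. If every line through the origin meets $\Omega$, the least mean squared error over all unit-norm frames and all duals has order $\delta^2/N+\delta^{d+1}$, and canonical duals attain it. If some line through the origin misses $\overline\Omega$, alternative duals improve the power of $N$ and reduce the second term to $e^{-\Theta(1/\delta)}$, and no further. For the roots-of-unity frames in $\mathbb R^2$, in this second case, the best dual has error of order $\delta^2/(N(1+N\delta))+e^{-\Theta(1/\delta)}$, against $\delta^2/N+\delta^3$ for the canonical dual.

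*Key words and phrases.* PCM quantization, finite frames, alternative dual frames, wave equation.

## 1. Introduction

A finite frame $E=\{e_n\}_{n=1}^N$ for $\mathbb R^d$ encodes a signal $x$ by the numbers $\langle x,e_n\rangle$. Pulse code modulation (PCM) rounds each of them with a uniform quantizer $Q$ of stepsize $\delta$. A dual frame $F=\{f_n\}_{n=1}^N$ then gives the linear reconstruction

$$\widetilde x=\sum_{n=1}^N Q(\langle x,e_n\rangle)f_n. \tag{1.1}$$

Lammers, Powell and Yılmaz [13] posed the problem of fitting the dual frame to the quantization scheme. For Sigma-Delta schemes they found duals far better than the canonical one. For PCM they reached the opposite conclusion: under Bennett's white noise assumption, the canonical dual is optimal [13, Theorem 4.1]. They cautioned that this conclusion depends on the accuracy of the noise model.

Our goal is to find out what is true without a noise model. Let $x$ be uniformly distributed on a bounded open set $\Omega\subset\mathbb R^d$, $d\geq2$. Let $\mathrm{MSE}^*$ be the infimum of the mean squared error of (1.1) over all unit-norm frames of size $N$ and all their duals. We prove the following for all small $\delta$ and large $N$, with no relation between the two and with constants depending on $\Omega$. Here and below, lines and subspaces pass through the origin.

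* If every line meets $\Omega$, then
$$\mathrm{MSE}^*\asymp \delta^2/N+\delta^{d+1}, \tag{1.2}$$
and suitable tight frames attain this with their canonical duals.

* If $\overline\Omega$ misses a subspace of codimension $j\le d-1$, then
$$\mathrm{MSE}^*\lesssim \delta^2/N^{1+1/j}+e^{-c/\delta}. \tag{1.3}$$
The exponential term is always necessary, up to the value of $c$. The first term is necessary if $\Omega$ meets every line in some $j$-dimensional subspace.

* For the roots-of-unity frames, if some line misses $\overline\Omega$, an explicit dual improves on the canonical dual by a factor of order $(1+N\delta)^2$ for $N\le e^{c/\delta}$. No dual does better in that range. The same holds for harmonic frames under condition (6.2) below.

The main difficulty in the lower bounds is that dual frames can be arbitrarily large, so small correlations between quantization errors cannot be neglected. We use the wave equation to separate the harmonics of the error with no remainder term.

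**Overview.** Section 2 fixes notation and discusses earlier work. Section 3 separates the harmonics. Section 4 proves lower bounds for all unit-norm frames and all duals, and Section 5 gives the matching constructions. Section 6 treats particular signal sets, the harmonic frames, and the roots-of-unity frames. The Appendix states the classical results that we use.

## 2. Finite frames and PCM quantization

**2.1. Frames.** A spanning family $E=\{e_n\}_{n=1}^N\subset\mathbb R^d$ is a *frame*. It is *unit-norm* if every $\|e_n\|=1$, and *tight* if $S=\sum e_ne_n^T$ is a multiple of the identity $I$. A *dual frame* is a family $F=\{f_n\}_{n=1}^N$ with $\sum f_ne_n^T=I$. The *canonical dual* is $\widetilde E=\{S^{-1}e_n\}$, which equals $\{\frac dNe_n\}$ for a unit-norm tight frame.

**Example 2.1** (Harmonic frames). Let $d_0=\lfloor d/2\rfloor$ and
$$h(t)=\sqrt{2/d}\,[\cos2\pi t,\ \sin2\pi t,\ \dots,\ \cos2\pi d_0t,\ \sin2\pi d_0t]^T,$$
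with an extra entry $1/\sqrt2$ in the bracket when $d$ is odd. For $N>d$, the family $H_N^d=\{h(n/N)\}_{n=1}^N$ is a unit-norm tight frame. The case $d=2$ gives the *roots-of-unity frames*. Together with orthonormal bases, these provide unit-norm tight frames of every size $N\ge d$.

**2.2. The PCM error.** Fix $d\ge2$ and a nonempty bounded open set $\Omega\subset\mathbb R^d$. We use the midrise quantizer $Q(u)=\delta(\lfloor u/\delta\rfloor+\frac12)$, of which only finitely many levels occur, and define
$$\mathrm{MSE}(E,F)=\frac1{|\Omega|}\int_\Omega\|x-\widetilde x\|^2\,dx .$$

Positive constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\Omega$ and on fixed auxiliary choices. They never depend on $\delta$, $N$, $E$ or $F$. **We assume throughout that $0<\delta\le\delta_0(\Omega)\le1$ and $N\ge N_0(\Omega)$.** We write $B_T$ for the open ball of radius $T$ about the origin and $d\theta$ for normalized surface measure on $S^{d-1}$.

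Let $s(u)=u-\lfloor u\rfloor-\frac12$. Its Fourier series $-\sum_{k\ge1}\sin(2\pi ku)/(\pi k)$ has uniformly bounded partial sums and converges to $s$ off the integers. Hence, with convergence in $L^2(\Omega)$,

$$x-\widetilde x=\delta\sum_{n=1}^N s\Big(\frac{\langle x,e_n\rangle}\delta\Big)f_n=-\frac\delta\pi\sum_{k\ge1}\frac{G(kx/\delta)}k, \tag{2.1}$$
where
$$G(y)=\sum_{n=1}^N\sin(2\pi\langle y,e_n\rangle)f_n .$$
We call $G(kx/\delta)$ the $k$th *harmonic* of the error. Duality says exactly that $DG(0)=2\pi I$.

**2.3. Earlier work.** Bennett's model [3] predicts the error $\frac{\delta^2}{12}\sum\|f_n\|^2$. Its minimum over unit-norm frames and their duals is $d^2\delta^2/(12N)$, see [9, 13]. Jimenez, Wang and Wang [12] justified the prediction as $\delta\to0$ for a fixed frame of pairwise linearly independent vectors. Consistent reconstruction, which is nonlinear, can reach the order $1/N^2$, and no decoder does better, see [10]. The Sobolev duals [4] and beta duals [7] that followed [13] concern noise-shaping quantizers.

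The closest results to ours concern unit-norm tight frames with the canonical dual. Wang and Xu [18] bounded the limiting error $\|x-\widetilde x\|$, as $N\to\infty$, by $O(\delta^{3/2})$ along frame paths and by $O(\delta^{(d+1)/2})$ for asymptotically equidistributed frames. They proved sharpness in the plane by averaging, and conjectured it for all unit-norm tight frames in $\mathbb R^d$. Zhou and Xu [19] proved sharpness for asymptotically equidistributed frames. The second term of (1.2) is a mean square version for every unit-norm frame and every dual, and the spherical average in its proof is in the spirit of [18].

For standard Gaussian signals, Shevchenko, Kögler, Hassani and Mondelli [16] used Hermite expansions to prove a lower bound of order $1/N$ for all unit-norm frames and linear decoders, with a fixed odd nonlinearity in place of $Q$. By (1.3), such a bound depends on the geometry of the signal set. Melnykova and Yılmaz [14] found a limiting error of order $\|x\|e^{-2\pi^2\|x\|^2/\delta^2}$ for Gaussian random frames and a midtread quantizer. Those frames are not unit-norm.

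## 3. Separating the harmonics of the error

When $E$ is unit-norm, all frequencies of the $k$th harmonic have length $k/\delta$. Under the wave equation this harmonic therefore oscillates with a single temporal frequency. We combine this with finite propagation speed, a localization device familiar from spectral theory [6].

**Lemma 3.1.** *Let $E$ be a unit-norm frame with dual $F$, and let $A$ be open with $A+\overline B_\delta\subset\Omega$. Then*
$$\frac{\delta^2}{2\pi^2}\sum_{k\ge1}\frac1{k^2}\int_A\|G(kx/\delta)\|^2dx\le\int_\Omega\|x-\widetilde x\|^2dx .$$

*Proof.* Let $\varepsilon_K$ be the $K$th partial sum of the series in (2.1), and let $W_t$ be the wave propagator of Theorem 7.1. Then
$$W_t\varepsilon_K(x)=-\frac\delta\pi\sum_{k\le K}\frac{\cos(2\pi kt/\delta)}k\,G(kx/\delta).$$
By (7.1), $\|W_t\varepsilon_K\|_{L^2(A)}^2\le\|\varepsilon_K\|_{L^2(\Omega)}^2$ for $0\le t\le\delta$. Average over $t\in[0,\delta]$, use the orthogonality of the cosines, and let $K\to\infty$. □

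**Lemma 3.2.** *Let $\Theta\subset S^{d-1}$ be compact, and suppose that $\mathbb R\theta$ meets $\Omega$ for every $\theta\in\Theta$. There is a constant $\rho\ge1$ such that, with $R=\rho/\delta$ and*
$$L(\theta)=R\int_R^\infty\|G(\tau\theta)\|^2\,\frac{d\tau}{\tau^2},$$
*every unit-norm frame $E$ and dual $F$ satisfy $\mathrm{MSE}(E,F)\gtrsim\delta^2\int_\Theta L(\theta)\,d\theta$.*

*Proof.* By compactness, $\Theta$ is covered by finitely many open caps $\Theta'$ with the following property. For some $0<a<b$, either $A=\{t\theta:a<t<b,\ \theta\in\Theta'\}$ or $-A$ has closure in $\Omega$. Since $\|G\|$ is even, Lemma 3.1 and the substitution $\tau=kt/\delta$ give
$$\mathrm{MSE}(E,F)\gtrsim\delta^2\int_{\Theta'}\int_0^\infty\|G(\tau\theta)\|^2\Big(\sum_{\delta\tau/b<k<\delta\tau/a}\frac\delta{k^3}\Big)d\tau\,d\theta .$$
If $\delta\tau\ge\rho$ and $\rho$ is large enough, the inner sum is $\gtrsim1/(\delta\tau^2)$. Add the estimates for the caps. □

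## 4. Lower bounds for arbitrary dual frames

By Lemma 3.2, it suffices to show that $G$ cannot be too small far from the origin. Step I of the next proof is the usual Christoffel function argument for exponential sums, cf. [5].

**Lemma 4.1.** *Let $H:\mathbb R^j\to\mathbb C$ be a linear combination of at most $m$ exponentials $e^{2\pi i\langle y,\lambda\rangle}$ with $\|\lambda\|\le1$, and suppose that $\|\nabla H(0)\|\ge1$. For every $R\ge1$,*
$$\mathcal L:=R\int_{\|y\|\ge R}\frac{|H(y)|^2}{\|y\|^{j+1}}\,dy\ge c_j\,m^{-1-1/j}.$$
*If all the frequencies satisfy $\|\lambda\|=1$, then $\mathcal L\ge c_j/m$.*

*Proof.* Let $X$ be the span of the exponentials. It is translation invariant and has dimension at most $m$. Put $V(T)=\int_{B_T}|H|^2$. Constants in this proof depend only on $j$.

I. Let $\{\phi_i\}$ be an orthonormal basis of $X$ in $L^2(B_T)$. Some $z\in B_T$ satisfies $\sum|\phi_i(z)|^2\le m/|B_T|$. Evaluating $H(\cdot+y-z)\in X$ at $z$ and using Cauchy–Schwarz gives
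$$|H(y)|^2\lesssim mT^{-j}V(3T),\qquad\|y\|\le T. \tag{4.1}$$

Next, fix a Schwartz function $\phi$ with $\widehat\phi=1$ on $\overline B_1$. Since $H=H*\phi$, we have $1\le\int|H(y)|\,\|\nabla\phi(-y)\|\,dy$. Hence some $y_0$ satisfies
$$|H(y_0)|\gtrsim1+\|y_0\|. \tag{4.2}$$

II. We claim that
$$V(T)\le5\,(V(T)-V(R))\qquad\text{for }T\ge T_0, \tag{4.3}$$
where $T_0=C_jRm^{1/j}$ in general, and $T_0=C_jR$ if all $\|\lambda\|=1$.

In the general case take $C_j\ge4$ so large that $B_{T/4}$ contains $2m$ points $z_i$ at mutual distances at least $2R$. In $L^2(B_{T/2})$ let
$$u_i=H(\cdot-z_i)\in X,\qquad v_i=u_i\mathbf 1_{z_i+B_R}.$$
The $v_i$ are orthogonal, $\|v_i\|^2=V(R)$, and $\|u_i-v_i\|^2\le V(T)-V(R)$. The orthogonal projection $P$ onto $X$ has trace at most $m$, so $\sum\|Pv_i\|^2\le mV(R)$. Therefore
$$mV(R)\le\sum_{i=1}^{2m}\|v_i-Pv_i\|^2\le2m\,(V(T)-V(R)),$$
which implies (4.3).

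If all $\|\lambda\|=1$, then $H=W_tH$ for every positive integer $t$. Take $t=\lceil C'R\rceil$ with $C'\ge4$. By (7.2), for $C'$ large,
$$\|W_t(H\mathbf 1_{B_R})\|_{L^2(B_R)}\le C(R/t)^jV(R)^{1/2}\le\tfrac12V(R)^{1/2}.$$
By (7.1),
$$\|W_t(H\mathbf 1_{\mathbb R^j\setminus B_R})\|^2_{L^2(B_R)}\le V(R+t)-V(R).$$
Thus $V(R)\le4(V(R+t)-V(R))$, and (4.3) follows again.

III. Let $T=\max(T_0,\|y_0\|)\le T_0(1+\|y_0\|)$. The definition of $\mathcal L$ gives $V(3T)-V(R)\le(3T)^{j+1}\mathcal L/R$. By (4.1)–(4.3),
$$(1+\|y_0\|)^2\lesssim mT\mathcal L/R\le mT_0(1+\|y_0\|)\mathcal L/R .$$
Hence $\mathcal L\gtrsim R/(mT_0)$, which proves both assertions. □

**Theorem 4.2.** *Let $E$ be any unit-norm frame of size $N$, and let $F$ be any dual of $E$.*

(a) *One always has $\mathrm{MSE}(E,F)\ge e^{-C/\delta}$.*

(b) *If $\Omega$ meets every line in some subspace $Y$ of dimension $j\ge1$, then $\mathrm{MSE}(E,F)\gtrsim\delta^2/N^{1+1/j}$.*

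(c) *If $\Omega$ meets every line in $\mathbb R^d$, then $\mathrm{MSE}(E,F)\gtrsim\delta^2/N+\delta^{d+1}$.*

*Proof.* (a) Apply Lemma 3.2 with a small closed cap $\Theta$ of positive measure. The function
$$p(\tau)=\frac{\langle G(\tau\theta),\theta\rangle}{2\pi\tau}$$
is even, belongs to $L^2(\mathbb R)$, and has spectrum in $[-1,1]$. By duality $p(0)=1$, so $\|p\|_2^2\ge\frac12$. Theorem 7.2 gives $\int_R^\infty|p|^2\gtrsim e^{-CR}$. Thus $L(\theta)\gtrsim e^{-CR}$ for every $\theta$, and (a) follows after enlarging $C$.

(b) The directions whose lines meet $\Omega$ form an open set. We may therefore take $\Theta$ to be a compact neighborhood of $Y\cap S^{d-1}$ in the sphere.

Let $Y'$ be any $j$-dimensional subspace and $v\in Y'$ a unit vector. The restriction $H$ of $\langle G,v\rangle$ to $Y'$ has at most $2N$ frequencies, all in the closed unit ball, and $\nabla H(0)=2\pi v$. By Lemma 4.1 and polar coordinates, the average of $L$ over $Y'\cap S^{d-1}$ is $\gtrsim N^{-1-1/j}$.

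Now let $Y'$ be a uniformly random rotation of $Y$. Then $\int_\Theta L\,d\theta$ is the expected average of $\mathbf 1_\Theta L$ over $Y'\cap S^{d-1}$. The event $Y'\cap S^{d-1}\subset\Theta$ has a fixed positive probability, so Lemma 3.2 gives (b).

(c) Take $\Theta=S^{d-1}$. The second assertion of Lemma 4.1, applied to $\langle G,v\rangle$ on $\mathbb R^d$, gives $\int L\,d\theta\gtrsim1/N$. Moreover, by Theorem 7.3,
$$\int\langle G(\tau\theta),\theta\rangle\,d\theta=\beta(\tau)\sum_{n=1}^N\langle e_n,f_n\rangle=d\,\beta(\tau).$$
Cauchy–Schwarz and (7.3) now give
$$\int L\,d\theta\ge d^2R\int_R^{2R}\beta(\tau)^2\,\frac{d\tau}{\tau^2}\gtrsim R^{1-d}.$$
Insert both estimates in Lemma 3.2. □

## 5. Alternative dual frames for PCM quantization

We first check that canonical duals attain the bound in Theorem 4.2(c). The estimate of the mean below corresponds to the upper bound in [18].

**Theorem 5.1.** *For every $\Omega$ there is a unit-norm tight frame $E$ of size $N$ with $\mathrm{MSE}(E,\widetilde E)\lesssim\delta^2/N+\delta^{d+1}$.*

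*Proof.* Write $N$ as a sum of integers in $[d,2d)$. Take unit-norm tight frames of these sizes, rotate them independently and uniformly, and let $E$ be their union.

Fix $x\ne0$. The error is a sum of at most $N$ independent vectors of norm $O(\delta/N)$, so its variance is $O(\delta^2/N)$. Its mean is
$$-\frac{d\delta}\pi\sum_{k\ge1}\frac{\beta(k\|x\|/\delta)}k\,\frac x{\|x\|}.$$
By Theorem 7.3, the squared norm of this vector is $O(\delta^{d+1}\|x\|^{1-d})$. Since $\|x\|^{1-d}$ is integrable on $\Omega$, some choice of rotations works. □

The Sigma-Delta duals in [13] vanish to high order at the end of a frame path. For PCM the points to avoid are the critical points of $t\mapsto\langle x,e(t)\rangle$, where $e(t)$ parametrizes the frame vectors. The next lemma gives exponential cancellation away from them.

**Lemma 5.2.** *Let $\gamma,\Gamma,\eta,\kappa>0$ and $0<b-a\le1$. Let $\Phi$ and $\psi$ be holomorphic near*
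$$\Pi=\{t+i\sigma:a\le t\le b,\ |\sigma|\le\eta\}.$$
*Suppose that $\Phi$ is real on $[a,b]$ and that, on $\Pi$,*
$$\gamma\le|\operatorname{Re}\Phi'|\le\Gamma,\qquad|\psi(t+i\sigma)|\le e^{\pi\gamma|\sigma|/\delta}.$$
*Suppose also that the bound on $\psi$ holds with an extra factor $e^{-\kappa/\delta}$ when $t=a$ or $t=b$. Put $\psi_k=\psi e^{2\pi ik\Phi/\delta}$. Then*
$$\Big|\int_a^b\psi_k(t)\,dt\Big|\le\frac{Ce^{-c/\delta}}k,\qquad k\ge1 .$$
*If $Na,Nb\in\mathbb Z+\frac12$, $N\eta\ge1$, and $1\le k\le N\delta/(2\Gamma)$, the same bound holds for $\frac1N\sum_{a<n/N<b}\psi_k(n/N)$. The constants depend only on $\gamma,\eta,\kappa$.*

*Proof.* After replacing $z$ by $-z$ if necessary, $\operatorname{Re}\Phi'>0$. Then $\operatorname{Im}\Phi(t+i\sigma)/\sigma\in[\gamma,\Gamma]$, so $|\psi_k|\le e^{-\pi k\gamma\sigma/\delta}$ for $\sigma\ge0$.

Move the integral to the upper half of $\partial\Pi$. The top side contributes at most $e^{-\pi k\gamma\eta/\delta}$. Each vertical side contributes at most $e^{-\kappa/\delta}\delta/(\pi k\gamma)$. This proves the first bound.

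By the residue theorem, the normalized sum equals
$$\oint_{\partial\Pi}\frac{\psi_k(z)}{e^{2\pi iNz}-1}\,dz .$$
On $\partial\Pi$ the denominator has modulus at least $\frac12\max(1,e^{-2\pi N\sigma})$. For $\sigma<0$ the restriction on $k$ gives
$$|\psi_k|e^{-2\pi N|\sigma|}\le\exp\big((\pi\gamma+2\pi k\Gamma-4\pi k\Gamma)|\sigma|/\delta\big)\le e^{-\pi k\gamma|\sigma|/\delta}.$$
The integrand is thus at most $2e^{-\pi k\gamma|\sigma|/\delta}$ on all of $\partial\Pi$, with the extra factor $e^{-\kappa/\delta}$ on the vertical sides. The previous estimates apply. □

Call a unit vector $v$ *$j$-admissible* if it extends to an orthonormal system $v,u_1,\dots,u_j$ such that $\max_l|\langle x,u_l\rangle|>0$ for all $x\in\overline\Omega$. Tilting $v$ towards the $u_l$ changes $\langle x,v\rangle$ much as a dither would. We select the tilts by stratified random sampling, as in discrepancy theory [2]. The resulting exponent $1+1/j$ is also that of the mean square discrepancy of half-spaces in $\mathbb R^j$, see [1].

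**Lemma 5.3.** *Fix a $j$-admissible vector $v$ and $\epsilon>0$. For every integer $M\ge1$ there are $O(M^j)$ unit vectors $e_\alpha$ within distance $\epsilon$ of $v$, and weights $p_\alpha\ge0$ of sum one, such that $g(x)=\sum_\alpha p_\alpha s(\langle x,e_\alpha\rangle/\delta)$ satisfies*
$$\int_\Omega|g|^2\lesssim M^{-j-1}+e^{-c/\delta},\qquad\sup_\Omega|g|\lesssim M^{-1}+e^{-c/\delta}.$$

*Proof.* I. *A continuous average.* Put
$$e(t)=\Big(1-\sum_{l=1}^jt_l^2\Big)^{1/2}v+\sum_{l=1}^jt_lu_l,\qquad\Phi_x(t)=x^Te(t).$$
Choose $0<\gamma\le1$ with $\max_l|\langle x,u_l\rangle|\ge2\gamma$ on $\overline\Omega$. Since $\partial_l\Phi_x(0)=\langle x,u_l\rangle$, we can choose $\eta\le\min(\gamma,\frac12)$ and $\Gamma$ so that the following hold:

* $\|e(t)-v\|\le\epsilon$ on $[-\eta,\eta]^j$.
* $e$ is holomorphic near the box $|\operatorname{Re}t_l|,|\operatorname{Im}t_l|\le\eta$, $1\le l\le j$.
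* Each $x\in\overline\Omega$ has an index $l(x)$ with $\gamma\le|\operatorname{Re}\partial_{l(x)}\Phi_x|\le\Gamma$ throughout this box.

Define
$$\psi(z)=\Big(\frac{\sin(\gamma z/(2\delta))}{\gamma z/(2\delta)}\Big)^4e^{-z^2/\delta}.$$
Since $|\sin w/w|\le e^{|\operatorname{Im}w|}$, we have $|\psi(t+i\sigma)|\le e^{(3\gamma|\sigma|-t^2)/\delta}$ for $|\sigma|\le\eta$. Also $\int_{-\eta}^\eta\psi\gtrsim\delta$. Let $\nu$ be the probability measure on $[-\eta,\eta]$ proportional to $\psi(t)\,dt$, so that
$$d\nu/dt\lesssim\delta^{-1}(1+|t|/\delta)^{-4}. \tag{5.1}$$

Let $\mu=\nu^{\otimes j}$. Expand $s$ in its Fourier series, which is legitimate because $\{\Phi_x/\delta\in\mathbb Z\}$ is a null set. Applying Lemma 5.2 in the variable $t_{l(x)}$, with $\kappa=\eta^2$, gives
$$\Big|\int s(\Phi_x/\delta)\,d\mu\Big|\lesssim\delta^{-1}e^{-c/\delta}\lesssim e^{-c'/\delta},\qquad x\in\Omega. \tag{5.2}$$

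II. *A partition.* For each integer $1\le i\le\sqrt M$, divide each of the intervals $\pm[(i-1)\delta,i\delta]$ into $\lceil M/i^2\rceil$ equal pieces. Intersect the pieces with $[-\eta,\eta]$, and treat what is left of $[-\eta,\eta]$ as one remainder piece. There are $O(M)$ pieces, and by (5.1) each has $\nu$-measure $O(1/M)$. Their products, with null sets discarded, are $O(M^j)$ cells $C_\alpha$ of measure $p_\alpha=\mu(C_\alpha)\lesssim M^{-j}$.

Let $o_\alpha(x)\le1$ be the oscillation of $s(\Phi_x/\delta)$ on $C_\alpha$. We claim that
$$\sum_\alpha p_\alpha o_\alpha(x)\lesssim1/M. \tag{5.3}$$
Cells involving a remainder piece have total measure $O(1/M)$. The other cells are grouped into boxes of side at most $\delta$, indexed by signs and by $(i_1,\dots,i_j)$.

On each cell of such a box, $\Phi_x/\delta$ varies by at most $\omega=C\max_li_l^2/M$. Thus $o_\alpha(x)\le\omega$ unless the cell lies in the set $\{\operatorname{dist}(\Phi_x/\delta,\mathbb Z)\le\omega\}$. This set occupies volume $O(\omega\delta^j)$ in the box. Indeed, along each segment of the box in direction $l(x)$, the function $\Phi_x/\delta$ is monotone, has range of length $O(1)$, and has derivative of modulus at least $\gamma/\delta$.

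By (5.1), the box contributes to (5.3) at most
$$C\omega\prod_li_l^{-4}\lesssim M^{-1}\prod_li_l^{-2}.$$
Summing over the boxes proves the claim.

III. *Sampling.* Choose independent points $t_\alpha\in C_\alpha$ with laws $\mu|_{C_\alpha}/p_\alpha$, and set $e_\alpha=e(t_\alpha)$. The expectation of $g(x)$ is the integral in (5.2). By (5.3), every outcome differs from it by $O(1/M)$, which gives the uniform bound. Furthermore,
$$\operatorname{Var}g(x)\le\sum_\alpha p_\alpha^2o_\alpha(x)^2\lesssim M^{-j}\sum_\alpha p_\alpha o_\alpha(x)\lesssim M^{-j-1}.$$
Integrating over $\Omega$ shows that some outcome also satisfies the mean square bound. □

**Theorem 5.4.** *Suppose that $\overline\Omega$ is disjoint from a subspace $Z$ of codimension $j$, where $1\le j\le d-1$. There are a unit-norm tight frame $E$ of size $N$ and a dual $F$, both depending on $\Omega$ and $\delta$, such that*
$$\mathrm{MSE}(E,F)\lesssim\delta^2/N^{1+1/j}+e^{-c/\delta}.$$
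*If $j=1$, they also satisfy $\sup_{x\in\Omega}\|x-\widetilde x\|\lesssim\delta/N+e^{-c/\delta}$.*

*Proof.* A unit vector in $Z$ is $j$-admissible, with $u_1,\dots,u_j$ an orthonormal basis of $Z^\perp$. Small rotations preserve admissibility because $\overline\Omega$ is compact. Hence there is a basis $v_1,\dots,v_d$ of $j$-admissible vectors. Fix $\epsilon$ so that all families obtained by moving each $v_i$ at most $\epsilon$ are bases with uniformly bounded dual bases.

Apply Lemma 5.3 to each $v_i$ with $M=\lfloor c_0N^{1/j}\rfloor$, obtaining $e_{i,\alpha}$, $p_{i,\alpha}$ and $g_i$. The vectors $\bar e_i=\sum_\alpha p_{i,\alpha}e_{i,\alpha}$ lie within $\epsilon$ of the $v_i$. Let $\{b_i\}$ be their dual basis, and put $f_{i,\alpha}=p_{i,\alpha}b_i$. Then
$$\sum_{i,\alpha}f_{i,\alpha}e_{i,\alpha}^T=\sum_ib_i\bar e_i^T=I,\qquad x-\widetilde x=\delta\sum_ig_i(x)b_i .$$
Both error bounds follow from Lemma 5.3.

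To obtain a tight frame, complete each $e_{i,\alpha}$ to an orthonormal basis. For small $c_0$ this uses at most $N-d$ vectors in all. Add a unit-norm tight frame of the remaining size, and assign the dual vector zero to every added vector. □

## 6. Examples

**6.1. Signal sets.** Theorems 4.2(c) and 5.1 prove (1.2). This covers every $\Omega$ that contains the origin, and every spherical shell centered there.

If $\Omega$ is convex and $0\notin\overline\Omega$, a hyperplane through the origin misses $\overline\Omega$. Theorems 4.2 and 5.4 then apply with $j=1$:
$$\delta^2/N^2+e^{-C/\delta}\lesssim\mathrm{MSE}^*\lesssim\delta^2/N^2+e^{-c/\delta}.$$
For $N\le e^{c'/\delta}$, linear reconstruction is therefore within a constant factor of the best nonlinear decoder. Indeed, for any unit-norm frame the $O(N/\delta)$ threshold hyperplanes meeting $\Omega$ produce $O((N/\delta)^d)$ codewords. The volume argument of [10] then bounds the error of every decoder below by $c\delta^2/N^2$.

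Every exponent in Theorem 5.4 occurs. For $1\le j\le d-1$, let $Y$ be a $j$-dimensional subspace, and let $\Omega$ be the open $\frac14$-neighborhood in $\mathbb R^d$ of $\{y\in Y:\|y\|=\frac12\}$. Then $\Omega$ meets every line in $Y$, and $\overline\Omega$ misses $Y^\perp$. Hence
$$\delta^2/N^{1+1/j}+e^{-C/\delta}\lesssim\mathrm{MSE}^*\lesssim\delta^2/N^{1+1/j}+e^{-c/\delta}.$$

**6.2. Harmonic frames for $\mathbb R^d$.** We now keep the frame fixed, as in [13], and choose only the dual. Write $e_n=h(n/N)$, with indices modulo $N$, and $\Phi_x(t)=x^Th(t)$.

We have $\|h(t)-h(t')\|\asymp\operatorname{dist}(t-t',\mathbb Z)$, so a ball of radius $r$ contains $O(1+Nr)$ of the $e_n$. Also, distinct points of $\Lambda=\{\pm e_n\}$ are at distance at least $c/N$. For $d=2$ this holds because they are $2N$th roots of unity. For $d\ge3$ it holds because $h(t)+h(t')$ never vanishes.

**Lemma 6.1.** *If $E=H_N^d$ and $\|f_n\|\lesssim1/N$, then for every integer $K\ge0$,*
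$$\int_\Omega\Big\|\sum_{k>K}\frac{G(kx/\delta)}k\Big\|^2dx\lesssim\frac1{N(K+1)}+\frac\delta{(K+1)^2}. \tag{6.1}$$

*Proof.* Fix a Schwartz function $\chi\ge\mathbf 1_\Omega$ with $\widehat\chi$ supported in $B_1$. Frequencies of different harmonics are at least $1/\delta\ge1$ apart, so the harmonics are orthogonal in $L^2(\chi\,dx)$.

In $\int\chi\|G(kx/\delta)\|^2dx$, only pairs with $\|e_m\pm e_n\|\le\delta/k$ contribute. There are $O(N(1+N\delta/k))$ such pairs, and each contributes $O(N^{-2})$. Multiply by $k^{-2}$ and sum over $k>K$. □

Our construction assumes that for some $t_0$,
$$\langle x,h'(t_0)\rangle\ne0\qquad\text{for all }x\in\overline\Omega. \tag{6.2}$$
Choose $\gamma,\Gamma>0$ and $0<\eta\le\min(\gamma,\frac16)$ so that
$$\gamma\le|\operatorname{Re}\Phi_x'(t+i\sigma)|\le\Gamma\qquad\text{for }x\in\overline\Omega,\ |t-t_0|\le3\eta,\ |\sigma|\le\eta .$$
For $N\ge1/\eta$, choose $a\in[t_0-3\eta,t_0-2\eta]$ and $b\in[t_0+2\eta,t_0+3\eta]$ with $Na,Nb\in\mathbb Z+\frac12$. Let
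$$w(z)=\frac1{\sqrt{\pi\delta}}\int_{t_0-\eta}^{t_0+\eta}e^{-(z-u)^2/\delta}\,du .$$
Put $w_n=w(n/N)$ for $a<n/N<b$, and $w_n=0$ for the other residues modulo $N$. Define
$$f_n=\frac{w_n}N\,S_w^{-1}e_n,\qquad S_w=\frac1N\sum_nw_ne_ne_n^T. \tag{6.3}$$

For small $\delta$ we have $w\ge\frac13$ on $[t_0-\eta,t_0+\eta]$. Thus $S_w$ dominates a Riemann sum for the positive definite matrix $\frac13\int_{t_0-\eta}^{t_0+\eta}hh^T\,dt$. For large $N$ it follows that $\|S_w^{-1}\|\lesssim1$, so (6.3) is a dual frame with $\|f_n\|\lesssim1/N$. In particular, it amplifies true white noise by at most a constant factor more than the canonical dual does.

**Theorem 6.2.** *Let $E=H_N^d$.*

(a) *Every dual $F$ satisfies*
$$\mathrm{MSE}(E,F)\gtrsim\frac{\delta^2}{N(1+N\delta)}+e^{-C/\delta}.$$

(b) *If (6.2) holds, the dual (6.3) satisfies*
$$\mathrm{MSE}(E,F)\lesssim\frac{\delta^2}{N(1+N\delta)}+e^{-c/\delta}.$$

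(c) *The canonical dual satisfies $\mathrm{MSE}(E,\widetilde E)\asymp\delta^2/N+\delta^3$.*

*Proof.* Fix an open ball $A$ with closure in $\Omega$, and a nonzero smooth function $0\le\chi\le1$ supported in $A$.

(a) Write $G(y)=\sum_{\lambda\in\Lambda}a_\lambda e^{2\pi i\langle y,\lambda\rangle}$. From $DG(0)=2\pi I$ we get $\sum\|a_\lambda\|\ge1$, and hence $\sum\|a_\lambda\|^2\ge1/(2N)$.

We use an estimate of Ingham type [11]. The points $k\lambda/\delta$ are $r$-separated, where $r=ck/(N\delta)$. The Gram matrix of their exponentials in $L^2(\chi\,dx)$ has diagonal entries $\int\chi$. Since $\widehat\chi$ decays rapidly, its absolute off-diagonal row sums are $O(r^{-d-1})$. For all positive integers $k\ge CN\delta$, this gives
$$\int_A\|G(kx/\delta)\|^2dx\gtrsim\sum\|a_\lambda\|^2\gtrsim1/N.$$
Summing over these $k$ in Lemma 3.1 gives the first term. Theorem 4.2(a) gives the second.

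(b) We have $|w(t+i\sigma)|\le e^{\sigma^2/\delta}w(t)$, with $w\le1$ on $\mathbb R$ and $w(a),w(b)\le e^{-\eta^2/\delta}$. Lemma 5.2 therefore applies with $\Phi=\Phi_x$ and with $\psi$ a fixed multiple of any coordinate of $wh$.

Let $K=\lfloor N\delta/(2\Gamma)\rfloor$. Taking imaginary parts and multiplying by $S_w^{-1}$ gives
$$\|G(kx/\delta)\|\lesssim e^{-c/\delta}/k,\qquad x\in\Omega,\ 1\le k\le K.$$
Use this for the first $K$ terms of (2.1), and use (6.1) for the others. Since $K+1\asymp1+N\delta$, the bound follows.

(c) The upper bound is (6.1) with $K=0$. For any fixed $C_0$, the lower bound in the range $N\delta\le C_0$ follows from (a). Suppose that $N\delta>C_0$, and put
$$g(x)=d\int_0^1\sin(2\pi\Phi_x(t)/\delta)\,h(t)\,dt .$$
The integrand is entire, periodic, and bounded by $e^{C/\delta}$ for $|\operatorname{Im}t|\le1$. Its $n$th Fourier coefficient is thus at most $e^{C/\delta-2\pi|n|}$ in norm. Since $G(x/\delta)$ is the $N$-point Riemann sum for $g(x)$, a large $C_0$ ensures that
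$$\|G(x/\delta)-g(x)\|\lesssim e^{C/\delta-2\pi N}\le e^{-1/\delta},\qquad x\in\Omega.$$
By Lemma 3.1, it remains to prove that $\int\chi\|g\|^2\gtrsim\delta$.

This integral equals $\frac{d^2}2\operatorname{Re}(I_--I_+)$, where
$$I_\pm=\int_0^1\!\!\int_0^1\langle h(t'),h(t)\rangle\,\widehat\chi\Big(\frac{h(t')\pm h(t)}\delta\Big)dt'\,dt .$$
If $d\ge3$, rapid decay gives $I_+=O(\delta^2)$. If $d=2$, the shift $t'\mapsto t'+\frac12$ gives $I_+=-I_-$.

In $I_-$ substitute $t'=t+\delta u$ with $|u|\le1/(2\delta)$. The new integrand is $O((1+|u|)^{-2})$. By dominated convergence and Fourier inversion,
$$\lim_{\delta\to0}\frac{I_-}\delta=\int_0^1\!\!\int_{\mathbb R}\widehat\chi(uh'(t))\,du\,dt=\int_0^1\frac1{\|h'(t)\|}\Big(\int_{h'(t)^\perp}\chi\Big)dt .$$
The last integrand is continuous and nonnegative. If $\chi(x_0)>0$, it is positive at each critical point of the periodic function $\Phi_{x_0}$. The limit is therefore positive. □

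**6.3. Roots-of-unity frames for $\mathbb R^2$.** When $d=2$, condition (6.2) says that the line $\mathbb Rh(t_0)$ misses $\overline\Omega$. We obtain the following counterpart of [13, Theorem 4.1].

**Corollary 6.3.** *Let $E$ be the roots-of-unity frame of size $N$.*

(a) *If every line meets $\Omega$, the canonical dual minimizes $\mathrm{MSE}(E,F)$ up to a constant factor.*

(b) *If some line misses $\overline\Omega$, then*
$$\frac{\mathrm{MSE}(E,\widetilde E)}{\inf_F\mathrm{MSE}(E,F)}\asymp(1+N\delta)^2\qquad\text{for }N\le e^{c/\delta},$$
*and the ratio lies between $e^{c'/\delta}$ and $e^{C/\delta}$ for all larger $N$.*

*Proof.* Part (a) follows from Theorems 4.2(c) and 6.2(c). Part (b) follows by dividing the estimates in Theorem 6.2. □

We have not determined the sharp constant in the exponential term. Nor do our bounds give the order of $\mathrm{MSE}^*$ for every signal set, since the best values of $j$ allowed by Theorems 4.2(b) and 5.4 can differ. The borderline case, in which every line meets $\overline\Omega$ but some line misses $\Omega$, is also left open.

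## 7. Appendix: Analytic background

We use the convention $\widehat\phi(\xi)=\int\phi(y)e^{-2\pi i\langle y,\xi\rangle}dy$. The first result follows from Plancherel's theorem and the classical solution formulas for the wave equation, see [8, Section 2.4].

**Theorem 7.1.** *For $t>0$, the operator $W_t$ on $\mathbb R^j$ with Fourier multiplier $\cos(2\pi t\|\xi\|)$ is a contraction on $L^2$. It is convolution with a distribution $\mathcal W_t$ supported in $\overline B_t$. Consequently it acts on locally square integrable functions, and for open sets $A$,*
$$\|W_t\phi\|_{L^2(A)}\le\|\phi\|_{L^2(A+\overline B_t)}. \tag{7.1}$$
*The distribution $\mathcal W_t=t^{-j}\mathcal W_1(\cdot/t)$ is smooth in $B_t$, so that*
$$|\mathcal W_t(y)|\le C_jt^{-j},\qquad\|y\|\le t/2. \tag{7.2}$$

The second result is a special case of Nazarov's uncertainty principle [15].

**Theorem 7.2.** *There is an absolute constant $C$ such that, if $R\ge1$ and $p\in L^2(\mathbb R)$ has Fourier transform supported in $[-1,1]$, then*
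$$\int_{\mathbb R}|p|^2\le Ce^{CR}\int_{|\tau|\ge R}|p|^2.$$

The third follows from the formula for the Fourier transform of surface measure and the asymptotics of Bessel functions, see [17, Chapter IV].

**Theorem 7.3.** *For every unit vector $e\in\mathbb R^d$ and $\tau>0$,*
$$\int_{S^{d-1}}\sin(2\pi\tau\langle\theta,e\rangle)\,\theta\,d\theta=\beta(\tau)e,\qquad\beta(\tau)=c_d\,\tau^{1-d/2}J_{d/2}(2\pi\tau).$$
*One has $|\beta(\tau)|\lesssim\tau^{-(d-1)/2}$ for all $\tau>0$. As $\tau\to\infty$, with $c_d'>0$,*
$$\beta(\tau)=c_d'\,\tau^{-(d-1)/2}\Big(\cos\big(2\pi\tau-\tfrac{(d+1)\pi}4\big)+O(1/\tau)\Big). \tag{7.3}$$
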